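# THE COMPUTATIONAL PRICE OF HONEST MATCHING

Claude

*Autonomous unpublished manuscript*

A matching or weighting method is honest if it is computed without the outcomes. We determine how much accuracy honesty costs when the weights must also be found in polynomial time, for outcome models in which a link function acts on an additive index. With $k$ continuous covariates, Lipschitz components, and a link with a singularity of order $\beta$, generalized optimal matching is $\sqrt n$-consistent in every dimension, yet the best rate of any polynomial-time honest method is $n^{-\min\{1/2,\,2\beta/k\}+o(1)}$. With $k$ categorical covariates of $d$ levels each and a main-effects logistic model, polynomial-time honest methods need about $d^{k/2}$ units to be consistent and $d^{3k/2}$ to be $\sqrt n$-consistent. A polynomial-time estimator that uses outcomes needs only $d$ and $d^2$. We find the rate at all sample sizes and for tables of any shape. The upper bounds are attained by a semidefinite form of optimal matching. The polynomial-time lower bounds cover all honest weights, signed or not, and are conditional on the conjectured hardness of refuting random XOR formulas. They follow from an unconditional reduction that turns any honest method into a refutation algorithm with almost no loss in sample size or accuracy.

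**1. Introduction.** A principal argument for matching is that it can be finished before anyone looks at an outcome, so that the comparison group cannot be selected for the answer it gives [1, 2]. Balancing weights share this feature [3]. Kallus [4] calls such weights *honest* and organizes many of them into one family, generalized optimal matching (GOM). A GOM method minimizes the worst imbalance over a class of functions plus a variance penalty. For suitable classes, including the unit balls of kernel spaces, it is $\sqrt n$-consistent [4] and even efficient [5], with no model for the propensity score. These results suggest that honesty is nearly free.

They leave a question about computation. GOM over the simplex is solvable in polynomial time given an oracle that evaluates the imbalance [4, Thm. 8]. Such an oracle is available for Lipschitz functions, but that class is so large that the bias of matching can be of order $n^{-1/k}$ with $k$ covariates [6]. It is also available for additive functions, which give fine balance. The standard model between these two passes an additive index through a link [7], as logistic regression does. For this model no efficient oracle is apparent. That alone proves nothing, since a different algorithm could find good weights without ever evaluating the imbalance.

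In this paper we find the best accuracy attainable by any polynomial-time honest method in these models. Table 1 summarizes the results. For instance, take an increasing quadratic spline link with a knot at zero and $k\ge9$ continuous covariates. An estimator can then have any two of three properties: honesty, polynomial running time, and uniform $\sqrt n$-consistency. Under the refutation conjecture it cannot have all three.

TABLE 1. *Results for fixed $k\ge3$, up to factors $d^{o(1)}$ or $n^{o(1)}$. The lower bounds in the second row use Asn. 1. The third row gives upper bounds, for links with a positive Lipschitz derivative.*

| Estimators | $d$ levels per factor: $n$ for consistency | $d$ levels per factor: $n$ for error $n^{-1/2}$ | Continuous covariates: error |
|---|---|---|---|
| Honest, unlimited time | $d$ | $d^{k+1}$ | $n^{-1/2}$ |
| Honest, polynomial time | $d^{k/2}$ | $d^{3k/2}$ | $n^{-\min\{1/2,\,2\beta/k\}}$ |
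| Using outcomes, polynomial time | $d$ | $d^2$ | $n^{-1/2}$ |

The closest earlier work is in learning theory. Refutation is an established route to lower bounds for efficient learning [8, 9]. Barak and Moitra [10] connect XOR refutation to tensor completion through the Rademacher complexity of a sum-of-squares relaxation, and our upper bound builds on that connection. Casacuberta et al. [11] show that multiaccurate prediction, a close relative of covariate balancing, has essentially the computational complexity of agnostic learning for a fixed covariate distribution.

A sharp rate for matching needs a different reduction. Every sample size in Table 1 is polynomial, so no polynomial loss can be afforded. Moreover, the rate is different when the control distribution is known (Ex. 2), so the reduction has to exploit the method's validity across distributions. Thm. 4, our main technical result, does so by combining sign symmetry, moment matching, and extrapolation in the strength of confounding. All proofs are in the Appendix.

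**2. Honest Matching with a Link Function.** In this section we define the estimation problem and relate it to balancing products of signs.

2.1. *Setting.* We observe $n\ge2$ iid units $(X_i,T_i,Y_i)$, with $T_i\in\{0,1\}$, $Y_i=Y_i(T_i)$, and $Y_i(0)\in[0,1]$. Let $\mathcal T_t=\{i:T_i=t\}$ and $n_t=|\mathcal T_t|$. Fix $\eta\in(0,1/2)$. A law of $(X,T)$ is *admissible* if $p(X)=\mathbb P(T=1\mid X)$ lies in $[\eta,1-\eta]$. We assume nothing else about this law. Outcomes satisfy $\mathbb E[Y(0)\mid X,T]=f_0(X)$ for some $f_0$ in a model $\mathcal F$.

An *honest method* is a possibly randomized map from $(X_{1:n},T_{1:n})$ to weights $W\in\mathbb R^{\mathcal T_0}$. Following [4], write
$$
\hat\tau_W=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i,\qquad
B(W;f)=\frac1{n_1}\sum_{i\in\mathcal T_1}f(X_i)-\sum_{i\in\mathcal T_0}W_if(X_i).
$$
The target is $\mathrm{SATT}=n_1^{-1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0))$. With $e_i=Y_i(0)-f_0(X_i)$,
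$$
\hat\tau_W-\mathrm{SATT}=B(W;f_0)+\frac1{n_1}\sum_{i\in\mathcal T_1}e_i-\sum_{i\in\mathcal T_0}W_ie_i. \tag{2.1}
$$
The *risk* of an estimator $\hat\tau$ is the supremum of $\mathbb E|\hat\tau-\mathrm{SATT}|$ over all such distributions. If a group is empty, we set the weights, $B$, and the error to zero.

2.2. *Two Outcome Models.* Fix $k\ge3$ and a Lipschitz link $g:[-k,k]\to(0,1)$. Both models consist of functions
$$
f(x)=g\big(\theta_1(x_1)+\dots+\theta_k(x_k)\big),\qquad|\theta_j|\le1.
$$

In the *categorical model*, $x$ ranges over a table $[d_1]\times\dots\times[d_k]$ with $D=\prod_jd_j$ cells, and the $\theta_j$ are otherwise arbitrary. We order the factors so that $d_1$ is largest. We require that $g$ is not a polynomial of degree less than $k$. The logistic and probit links qualify.

In the *continuous model*, $x\in[0,1]^k$, each $\theta_j$ is 1-Lipschitz, and
$$
g(t)=g_0(t)+c_g\max(t,0)^\beta,\qquad g_0\in C^\infty(\mathbb R),\quad c_g\ne0,\quad\beta\ge1.
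$$
Linear, quadratic, and cubic splines with one knot at zero correspond to $\beta=1,2,3$.

Polynomial time means polynomial in $n+D$ in the first model and in $n$ in the second. Constants $c,C>0$ may depend on $k,g,\eta$ and on any fixed exponent $\alpha$ in a statement, but not on $n$ or the table.

2.3. *Sign Products.* A *sign product* on a table is a function $z(x)=\prod_jz_j(x_j)$ with each $z_j$ valued in $\{-1,0,1\}$.

DEFINITION 1. An honest method is *$\varepsilon$-unbiased* for a table if $\|W\|_2\le1$ always, and $|\mathbb EB(W;z)|\le\varepsilon$ for every sign product $z$ and every admissible law on the table.

Honest weights do not change with $f_0$, and $B$ is linear in $f$. An honest method that works for a model must therefore also work for linear combinations of its members.

LEMMA 1. *Let an honest method have risk $\varepsilon$ in either model. Then $\varepsilon\ge cn^{-1/2}$. Suppose further that a table lies in the covariate space, and that $t,h\in\mathbb R$ are such that $g(\sum_j(t+hz_j(x_j)))$ extends to a member of $\mathcal F$ for all $\{-1,0,1\}$-valued $z_j$. If*
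$$
\Delta=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,g\Big(kt+h\sum_j\sigma_j\Big)\neq0,
$$
*then the weights $W\,\mathbb I[\|W\|_2\le1]$ are $C\varepsilon/|\Delta|$-unbiased for the table.*

**3. Semidefinite Optimal Matching.** In this section we construct the weights that attain the upper bounds.

3.1. *A Risk Bound for GOM.* For a convex symmetric class $\mathcal G$, let $\mathfrak B(W;\mathcal G)=\sup_{f\in\mathcal G}B(W;f)$. We write $\mathrm{GOM}(\mathcal G)$ for the method of [4] that solves
$$
\min\Big\{\mathfrak B^2(W;\mathcal G)+\|W\|_2^2\ :\ W\ge0,\ \textstyle\sum_iW_i=1\Big\}.
$$
Say that $\mathcal G$ has *complexity $r$* if $\mathbb E\sup_{f\in\mathcal G}\sum_{i=1}^M\sigma_if(x^i)\le r\sqrt M$ for every $M$ and all points $x^1,\dots,x^M$. Here the $\sigma_i$ are independent uniform signs, and points may repeat.

THEOREM 2. *Let $\mathcal G$ contain the function $1$, be bounded by a constant, and have complexity $r$. Suppose every $f\in\mathcal F$ is within uniform distance $\varepsilon_0$ of $C\mathcal G$. Then $\mathrm{GOM}(\mathcal G)$ has risk at most*
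$$
C\big(n^{-1/2}+\varepsilon_0+r\sqrt M/n\big)
$$
*with $M=n$. On a table with $D$ cells one may take $M=\min\{n,D\log n\}$. It suffices to solve the program to additive error $1/n$.*

Let $\mathcal P$ be the convex hull of the sign products. It has at most $2^{kd_1}$ extreme points, so its complexity is $C\sqrt{d_1}$. However, evaluating $\mathfrak B(W;\mathcal P)$ means maximizing a multilinear form over a hypercube.

3.2. *The Semidefinite Class.* Let
$$
\kappa_*=\max\{d_1,\sqrt D\}.
$$
Divide the factors into three blocks. The first is the longest initial run whose numbers of levels have product at most $\sqrt D$. The second is the next factor, and the third is the rest. Empty blocks have one level. The block sizes satisfy $D_1D_2D_3=D$ and $D_1,D_2,D_3\le\kappa_*$. Write a cell as $(a,b,c)\in[D_1]\times[D_2]\times[D_3]$.

Introduce variables $u_a,v_b,z_c$, each with square equal to one. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four in these variables, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le2$.

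DEFINITION 2. Let $\mathcal S$ consist of the functions $(a,b,c)\mapsto\tilde{\mathbb E}[u_av_bz_c]$ as $\tilde{\mathbb E}$ ranges over pseudo-expectations. *Semidefinite optimal matching* is $\mathrm{GOM}(\mathcal S)$.

The class $\mathcal S$ is convex, symmetric, bounded by one, and contains $\mathcal P$. Evaluating $\mathfrak B(W;\mathcal S)$ is a bounded semidefinite program of size polynomial in $D$, for which the identity moment matrix is strictly feasible. Approximate maximizers supply approximate subgradients. Projected subgradient descent therefore computes $\mathrm{GOM}(\mathcal S)$ to additive error $1/n$ in polynomial time.

THEOREM 3. *The class $\mathcal S$ has complexity $C\sqrt{\kappa_*}\log(2D)$.*

This is a semirandom refutation bound. Its proof combines the split into frequent and infrequent pairs of [12] with the degree reweighting of [13]. The bounds stated in those papers lose powers of the accuracy for odd arity, so we include a proof.

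EXAMPLE 1. A kernel ball cannot replace $\mathcal S$. Let $X$ be uniform on the table and $p\equiv1/2$. Let $\|f\|^2=f^TQf$ be a Hilbert norm whose unit ball contains $\mathcal P$. Then $\mathbf 1^TQ\mathbf 1\le1$, and averaging over random $\pm1$ products gives $\operatorname{tr}Q\le1$. Let $f$ indicate the cells that contain a treated unit and no control. By exchangeability of cells, $\mathbb E\|f\|^2\le n/D$. If $n\to\infty$ and $n=o(D)$, then $B(W;f)\to1$ in probability, whatever the weights. So the minimal kernel imbalance diverges.

**4. From Matching to Refutation.** In this section we show that any accurate honest method can certify that random XOR formulas are far from satisfiable.

4.1. *Random XOR.* A $K$-XOR instance consists of distinct tuples $c^1,\dots,c^N\in[m]^K$ and signs $s\in\{\pm1\}^N$. Its value is
$$
\operatorname{val}(s)=\max_z\frac1N\sum_{j=1}^Ns_jz(c^j), \tag{4.1}
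$$
where $z$ ranges over $\pm1$-valued sign products. We use the same definition on any table. In a random instance, the tuples and signs are uniform. A randomized circuit *refutes at strength $\delta$* if it accepts a random instance with probability at least $2/3$, and accepts each instance of value greater than $\delta$ with probability at most $1/3$.

ASSUMPTION 1. *For every $K\ge3$ and $\alpha>0$ there is $\delta_0>0$ with the following property. No polynomial-size circuit family refutes random $K$-XOR at strength*
$$
\min\big\{\delta_0,\ m^{-\alpha}(m^{K/2}/N)^{1/2}\big\}
$$
*for infinitely many $m$, for any choice of $N=N(m)\le m^K$.*

This says that spectral methods have the optimal polynomial-time exponent. Identifying the $K$ sets of variables only decreases the value, so it follows from the same statement for a single set of variables. The sparse case, with constant strength and $N\le m^{K/2-\Omega(1)}$, is the familiar conjecture in the line of [14, 10]. Sum-of-squares lower bounds support the sparse case [15] and the fully observed case [16]. For low-degree evidence at intermediate densities, and reductions between densities, see [17] and the references there. Some assumption is unavoidable, because $\mathrm{GOM}(\mathcal P)$ is computable in polynomial time if $\mathrm P=\mathrm{NP}$.

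4.2. *The Reduction.* The following example shows the obstacle that a reduction has to overcome.

EXAMPLE 2. Suppose the controls are known to be uniform on the table. Give each control $D/(n_0n_1)$ times the number of treated units in its cell. The resulting two-sample $U$-statistic is unbiased for every $f_0$ and has error $O(n^{-1/2}+\sqrt D/n)$. It uses only exact coincidences and solves no hard problem. For $\sqrt D\ll n\ll D$, it is more accurate than the lower bound we will prove.

We must therefore show that large weights on rare configurations stop helping once the covariate law is unknown. For $d_1\ge3$, define the *reduced table* by replacing $d_1$ with $\lfloor(d_1-1)/2\rfloor$. It has at least $D/4$ cells.

THEOREM 4. *Fix $\alpha>0$. Let $n\le D^2$, and let an honest method on $n$ units be $\varepsilon$-unbiased for a table. Fix any $N$ distinct cells of the reduced table and put*
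$$
\delta=C(\varepsilon+1/D)\max\{1,\,nD^\alpha/N\}.
$$
*Then $\mathbb E\operatorname{val}(s)\le\delta$ for uniform $s$. Moreover, given $\varepsilon$ and $s$, a randomized algorithm using $D^{O(1)}$ time and calls to the method computes a number $U$ such that*

(a) *$\mathbb P(U\ge\operatorname{val}(s))\ge0.9$ for every $s$, and*

(b) *$\mathbb P(U\le\delta)\ge0.9$ for uniform $s$.*

The algorithm simulates studies whose confounding is governed by $s$ and averages the weights that the method returns. We expand this average as a polynomial in $s$. Terms of high degree are negligible because one study visits a small fraction of the cells. Extrapolation removes all other terms except the linear ones. Sign symmetry removes the linear response of one cell to another. The response of a cell to itself, on which Ex. 2 relies, is removed by randomizing the control probabilities with matched moments. Moment matching is a standard device in statistical lower bounds [18], and was applied to discrete confounders in [19].

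**5. Minimax Rates.** We now combine the two constructions.

5.1. *Categorical Covariates.* Define
$$
\rho(\kappa,n)=\min\Big\{1,\ \sqrt{\kappa/n},\ \sqrt{\kappa D}\,/\,n\Big\}.
$$

THEOREM 5. *In the categorical model, fix $\alpha>0$. The following hold for all sufficiently large $D$ and all $n\ge2$.*

(a) *$\mathrm{GOM}(\mathcal P)$ has risk at most $C\{n^{-1/2}+\rho(d_1,n)\log^{1/2}n\}$. Every honest method has risk at least $c\{n^{-1/2}+\rho(d_1,nD^\alpha)\}$.*

(b) *$\mathrm{GOM}(\mathcal S)$ runs in polynomial time and has risk at most $C\{n^{-1/2}+\rho(\kappa_*,n)\log^{3/2}(nD)\}$.*

(c) *Under Asn. 1, every polynomial-time honest method has risk at least $c\{n^{-1/2}+\rho(\kappa_*,nD^\alpha)\}$. How large $D$ must be may depend on the method.*

Thus the time constraint replaces the number of parameters, which is of order $d_1$, by the square root of the number of cells whenever the latter is larger. In particular, the risk of every polynomial-time honest method stays bounded away from zero when $n\le D^{1/2-\alpha}$.

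5.2. *Continuous Covariates.* Here we balance a weighted sum of semidefinite imbalances over dyadic coarsenings of the covariates.

THEOREM 6. *In the continuous model, let $\gamma=\min\{1/2,\,2\beta/k\}$.*

(a) *A GOM method has risk at most $Cn^{-1/2}$.*

(b) *A polynomial-time GOM method has risk at most $Cn^{-\gamma}\log^{k+1}n$. The logarithm can be dropped if $\beta>k/4$.*

(c) *Under Asn. 1, for every $\alpha>0$, every polynomial-time honest method has risk at least $cn^{-\gamma-\alpha}$ for all sufficiently large $n$.*

Part (c) uses only the sparse case of Asn. 1, with $K=k$. The dimension, the link, and the model are all fixed as $n$ grows.

5.3. *Using the Outcomes.* The barrier disappears if the functions to be balanced may be chosen after a regression on part of the sample. The estimator in the next result follows the augmented balancing construction of [20, 21].

THEOREM 7. *Suppose $g'$ is positive and Lipschitz on $[-k,k]$. There is a polynomial-time estimator with risk at most $C(n^{-1/2}+d_1/n)$ in the categorical model, and one with risk at most $Cn^{-1/2}$ in the continuous model.*

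**6. Conclusion.** Regression has to fit one member of a model. Honest weights have to work for all members at once, and hence for their convex hull. A nonlinear link places high-order interactions in that hull, and balancing them is a refutation problem. We determined the resulting polynomial-time rates and showed that GOM with a semidefinite norm attains them, using nonnegative weights that sum to one.

The polynomial-time lower bounds are conditional, and all lower bounds leave a subpolynomial gap. They are worst-case statements whose hard covariate laws are irregular, so assumptions on that law can improve the rates. The semidefinite programs are large, and we make no claim that they are practical.

## APPENDIX: PROOFS

PROOF OF LEMMA 1. Fix an admissible law and $f\in\mathcal F$. Let $Y(0)$ be Bernoulli with mean $f(X)$ given $(X,T)$. Its conditional variance is bounded below.

Condition on a design with both groups nonempty and on the method's coins. Write (2.1) as $B+Z$ with $\mathbb EZ=0$. Then $|B|\le\mathbb E|B+Z|$, and so $\mathbb E|Z|\le2\mathbb E|B+Z|$. The $e_i$ are independent and bounded, so $\mathbb EZ^2\ge c(\|W\|_2^2+1/n)$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge c(\|W\|_2+n^{-1/2})$. Averaging over the design,
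$$
\varepsilon\ge cn^{-1/2},\qquad\mathbb E|B(W;f)|\le\varepsilon,\qquad\mathbb P(\|W\|_2>1)\le C\varepsilon.
$$
Since $|B(0;f)|\le1$, the truncated weights $W'$ satisfy $\mathbb E|B(W';f)|\le C\varepsilon$. The joint law of $W'$ and the design does not depend on $f$. Finally,
$$
\Delta\prod_jz_j(x_j)=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,g\Big(\sum_j(t+h\sigma_jz_j(x_j))\Big).
$$
Indeed, both sides vanish if some $z_j(x_j)=0$, and otherwise we substitute $\sigma_j\mapsto\sigma_jz_j(x_j)$. Linearity of $B$ completes the proof. $\square$

PROOF OF THM. 2. We exhibit good feasible weights. Condition on $X_{1:n}$. On a table, call a cell *full* if it contains at least $16\eta^{-1}\log n$ units. On a general space, no cell is full. At most $CM$ units lie outside full cells.

For a control in a full cell, let $w_i$ be the ratio of treated units to controls in that cell. For all other units, let $w_i=p(X_i)/(1-p(X_i))$. Put $\xi_i=T_i-(1-T_i)w_i$ and
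$$
Z=\sup_{f\in\mathcal G}\ \sum_{i\text{ outside full cells}}\xi_if(X_i).
$$
The $\xi_i$ in this sum are independent, centered, and bounded by $1/\eta$. Symmetrization and contraction give $\mathbb EZ\le Cr\sqrt M$.

By Chernoff's bound, except with probability $C/n$, we have $n_1\ge\eta n/2$ and at least a fraction $\eta/2$ of each full cell consists of controls. On this event $w_i\le2/\eta$, and full cells are exactly balanced. Because $\pm1\in\mathcal G$, we also have $|\sum_{\mathcal T_0}w_i-n_1|\le Z$.

If $Z\le n_1/2$, the normalized weights $W=w/\sum_{\mathcal T_0}w_i$ satisfy $\mathfrak B(W;\mathcal G)\le CZ/n$ and $\|W\|_2\le Cn^{-1/2}$. If $Z>n_1/2$, any simplex weights satisfy $\mathfrak B(W;\mathcal G)+\|W\|_2\le C\le C'Z/n$. Hence the GOM weights, exact or approximate, satisfy
$$
\mathbb E\big[\mathfrak B(W;\mathcal G)+\|W\|_2\big]\le C\big(n^{-1/2}+r\sqrt M/n\big).
$$
On the simplex, $|B(W;f_0)|\le C\mathfrak B(W;\mathcal G)+2\varepsilon_0$. The noise in (2.1) has conditional mean absolute value at most $\|W\|_2+n_1^{-1/2}$. The claim follows. $\square$

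PROOF OF THM. 3. We use two matrix inequalities. For a finite family of $p_1\times p_2$ matrices, let $V(Z)$ be the larger of $\|\sum_i\mathbb EZ_iZ_i^T\|$ and $\|\sum_i\mathbb EZ_i^TZ_i\|$. For fixed matrices [22],
$$
\mathbb P\Big(\Big\|\sum_i\sigma_iZ_i\Big\|>t\Big)\le(p_1+p_2)e^{-t^2/(2V(Z))}. \tag{A.1}
$$
For independent centered matrices [23], with $\ell=\log(p_1+p_2)$,
$$
\mathbb E\Big\|\sum_iZ_i\Big\|\le C\sqrt{\ell\,V(Z)}+C\ell\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}. \tag{A.2}
$$

Write $\kappa=\kappa_*$ and $x^i=(a_i,b_i,c_i)$. The claim is trivial if $M\le\kappa$, so assume $L=M/\kappa>1$. The form $\tilde{\mathbb E}[PQ]$ is a semi-inner product on polynomials of degree at most two, and every monomial has length one.

*Frequent pairs.* Consider the indices $i$ whose pair $(a_i,c_i)$ occurs more than $L$ times. There are fewer than $\kappa$ such pairs. For $f\in\mathcal S$, the value $f(x^i)$ is the inner product of $u_{a_i}z_{c_i}$ and $v_{b_i}$. By Grothendieck's inequality, the contribution of these indices to the supremum is at most a constant times
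$$
\max_{\phi,\psi\ \pm1\text{-valued}}\ \sum_i\sigma_i\phi(a_i,c_i)\psi(b_i).
$$
This maximum ranges over at most $2^{2\kappa}$ choices, so its expectation is at most $C\sqrt{\kappa M}$. Among the other indices, treat those whose pair $(b_i,c_i)$ occurs more than $L$ times in the same way.

*The remaining indices.* Divide them into at most $2D_3$ groups $I$, each with a common value of $c_i$ and size at most $\lceil M/D_3\rceil\le2M/D_3$. Within a group, each $a$ and each $b$ occurs at most $L$ times. Let $P_I=\sum_{i\in I}\sigma_iu_{a_i}v_{b_i}$. Since $|\tilde{\mathbb E}[z_cP_I]|\le(\tilde{\mathbb E}P_I^2)^{1/2}$, the square of the contribution of these indices is at most
$$
2D_3\sum_I\tilde{\mathbb E}P_I^2\le2D_3(M+Q),\qquad
Q=\sup_{\tilde{\mathbb E}}\sum_I\sum_{i\ne j\in I}\sigma_i\sigma_j\tilde{\mathbb E}\big[(u_{a_i}v_{b_j})(v_{b_i}u_{a_j})\big]. \tag{A.3}
$$
Let $E_i$ be the $D_1\times D_2$ matrix unit at $(a_i,b_i)$. Put $F_{ij}=E_i\otimes E_j^T$, $G_I=\sum_{i\in I}\sigma_iE_i$, and
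$$
H_I=\sum_{i\ne j\in I}\sigma_i\sigma_jF_{ij}=G_I\otimes G_I^T-\sum_{i\in I}F_{ii}.
$$
With $\Gamma=M^2/D\ge L^2$, define the diagonal matrices
$$
R_1=\Gamma\,\mathrm{Id}+\sum_I\sum_{i\ne j\in I}F_{ij}F_{ij}^T,\qquad
R_2=\Gamma\,\mathrm{Id}+\sum_I\sum_{i\ne j\in I}F_{ij}^TF_{ij}.
$$
Each has trace at most $D_1D_2\Gamma+2M^2/D_3=3M^2/D_3$. Let $Z_I=R_1^{-1/2}H_IR_2^{-1/2}$. The sum defining $Q$ pairs the entries of $\sum_IH_I$ with inner products of unit vectors. Therefore
$$
Q\le\Big\|\sum_IZ_I\Big\|\sqrt{\operatorname{tr}R_1\operatorname{tr}R_2}\le\frac{3M^2}{D_3}\Big\|\sum_IZ_I\Big\|.
$$

The $Z_I$ are independent and centered. We have
$$
\mathbb EH_IH_I^T=\sum_{i<j\in I}(F_{ij}+F_{ji})(F_{ij}+F_{ji})^T\preceq2\sum_{i\ne j\in I}F_{ij}F_{ij}^T,
$$
and likewise for the transpose. Since $R_1,R_2\succeq\Gamma\,\mathrm{Id}$, this gives $V(Z)\le2/\Gamma$.

The row and column sums of $\sum_{i\in I}F_{ii}$ are at most $L$, so $\|Z_I\|\le(\|G_I\|^2+L)/\Gamma$. Applying (A.1) to $G_I$, whose variance parameter is at most $L$, and taking a union bound gives $(\mathbb E\max_I\|Z_I\|^2)^{1/2}\le CL\log(2D)/\Gamma$. By (A.2),
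$$
\mathbb E\Big\|\sum_IZ_I\Big\|\le C\,\Gamma^{-1/2}\log^2(2D).
$$
The expectation of $2D_3(M+Q)$ is thus at most $2D_3M+CM\sqrt D\log^2(2D)\le C\kappa M\log^2(2D)$. Jensen's inequality and (A.3) complete the proof. $\square$

PROOF OF THM. 4. Choose an integer $L\ge1$ with $\alpha(L+1)\ge6$ and a rational $\vartheta\in(0,1-2\eta]$. Set
$$
q=1/\lceil\max\{2,nD^\alpha/N\}\rceil,\qquad\mu=nq/N\le D^{-\alpha}.
$$

*Step 1: a moment-matching pair.* Let $u$ be uniform on $L+1$ distinct rational points of $[1-\vartheta,1]$. Let $l_0,\dots,l_L$ be the Lagrange coefficients that recover $P(0)$ from the values at these points of any polynomial $P$ of degree at most $L$. When $u$ is the $i$th point, let $\zeta\in\{\pm1\}$ have mean $l_i/\max_{i'}|l_{i'}|$. Then, for a constant $\nu>0$,
$$
\mathbb E[\zeta P(u)]=\nu P(0)\qquad\text{whenever }\deg P\le L. \tag{A.4}
$$

*Step 2: a simulated study.* Label the levels of the first factor by pairs $(i,y)$, where $i$ is a reduced level and $y=\pm1$. At least one spare level remains. Each reduced cell $c$ thus gives two cells $(c,y)$ of the original table. Fix a cell $x^\circ$ whose first coordinate is a spare level.

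Given $s\in\{\pm1\}^N$, draw independent copies $(u_j,\zeta_j)_{j\le N}$ of $(u,\zeta)$. Then generate $n$ units independently. Each has a fair treatment indicator. Independently of it, the unit is placed at $x^\circ$ with probability $1-q$, and otherwise receives a uniform index $j\in[N]$.

- A treated unit with index $j$ is placed at $(c^j,y)$, where $y=s_j\zeta_j\chi$ and $\chi$ is a fresh sign with mean $\vartheta$.
- A control with index $j$ is placed, with probability $u_j$, at $(c^j,y)$ with $y$ uniform. Otherwise it is placed at $x^\circ$.

Given $(s,u,\zeta)$, the treatment odds are $(1\pm\vartheta)/u_j$ at $(c^j,y)$ and lie in $[1/(1+\vartheta),1]$ at $x^\circ$. The law is therefore admissible.

Next draw a uniform $\pm1$-valued sign product $\varphi$ on the reduced table. Run the method on the data obtained by replacing each $(c,y)$ with $(c,y\varphi(c))$. This relabeling preserves admissibility. Using the signs $y_i$ from before the relabeling, define
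$$
v_j=\sum_{i\in\mathcal T_0\text{ placed at }(c^j,\pm1)}W_iy_i,\qquad A(s)=\mathbb E[v]\in\mathbb R^N.
$$
The expectation is over everything except $s$. Note that $\|v\|_2\le\|v\|_1\le\sqrt n$.

*Step 3: $A$ reproduces all correlations.* Fix a $\pm1$-valued sign product $z$ on the reduced table. The function equal to $yz(c)\varphi(c)$ at $(c,y)$, and to zero at spare levels, is a sign product on the original table. Its weighted control sum on the relabeled data is $\sum_jv_jz(c^j)$. Its population mean among the treated is $q\vartheta N^{-1}\sum_js_j\zeta_jz(c^j)$.

Apply $\varepsilon$-unbiasedness given $(u,\zeta,\varphi)$, and then average using $\mathbb E\zeta=\nu$. For every $s$ and $z$,
$$
\Big|\sum_jA_j(s)z(c^j)-\frac\Lambda N\sum_js_jz(c^j)\Big|\le\varepsilon,\qquad\Lambda=(1-2^{1-n})q\vartheta\nu. \tag{A.5}
$$
The first factor in $\Lambda$ is the probability that neither group is empty.

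*Step 4: high-degree terms.* Expand $A(s)=\sum_{S\subseteq[N]}\hat A(S)\prod_{j\in S}s_j$. Fix all random choices in Step 2, including the signs $\chi$ and the method's coins. Then $v$ is a function of $s$ that depends only on the coordinates in the set $J$ of indices drawn. Its coefficient $\hat v(S)$ vanishes unless $S\subseteq J$, and $\mathbb P(S\subseteq J)\le\mu^{|S|}$. By Cauchy–Schwarz, $\|\hat A(S)\|_2^2\le\mu^{|S|}\,\mathbb E\|\hat v(S)\|_2^2$. Parseval's identity gives
$$
\sum_{|S|>L}\|\hat A(S)\|_2^2\le n\mu^{L+1}. \tag{A.6}
$$

*Step 5: off-diagonal linear terms.* Let $\psi$ be a $\pm1$-valued sign product and $s'_j=s_j\psi(c^j)$. Multiplying every sign $y$ in cell $c^j$ by $\psi(c^j)$ transforms the study for $s$ into the study for $s'$. Replacing $\varphi$ by $\varphi\psi$, which has the same law, then leaves the method's input unchanged. Hence $A_j(s')=\psi(c^j)A_j(s)$, and so
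$$
\psi(c^i)\hat A_j(\{i\})=\psi(c^j)\hat A_j(\{i\}).
$$
For $i\ne j$ the cells are distinct, so some $\psi$ has $\psi(c^i)\ne\psi(c^j)$. Thus $\hat A_j(\{i\})=0$.

*Step 6: diagonal linear terms.* We have $\hat A_j(\{j\})=\mathbb E[s_jv_j]$, where now $s$ is uniform. The vector $v$ is determined by the record consisting of each unit's index, treatment, and position, together with $\varphi$ and the method's coins. Given $(s,u,\zeta)$, the probability of a record factors over indices. The only factor involving $(s_j,u_j,\zeta_j)$ is
$$
u_j^{a}(1-u_j)^{b}\prod_{\text{treated }i\text{ with index }j}(1+\vartheta s_j\zeta_jy_i).
$$
Here $a$ and $b$ count the controls with index $j$ placed at $(c^j,\pm1)$ and at $x^\circ$, respectively. Since $s_j\zeta_j=\pm1$, the product is an affine function of $s_j\zeta_j$. Multiplying the factor by $s_j$ and averaging over $(s_j,u_j,\zeta_j)$ therefore gives a multiple of $\mathbb E[\zeta u^a(1-u)^b]$.

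By (A.4), this is zero if $a\ge1$ and $a+b\le L$. If $a=0$, then $v_j=0$. So only records in which index $j$ is drawn more than $L$ times contribute. The probability that some index is drawn that often is at most $N\mu^{L+1}$. Hence
$$
\sum_j|\hat A_j(\{j\})|\le\sqrt n\,N\mu^{L+1}. \tag{A.7}
$$

*Step 7: extrapolation.* For $t\in[0,1]$, form $s^{(t)}$ by keeping each $s_j$ with probability $t$ and otherwise redrawing it uniformly. Put $A^{(t)}(s)=\mathbb E[A(s^{(t)})\mid s]$. This multiplies $\hat A(S)$ by $t^{|S|}$. Choose constants $\lambda_0,\dots,\lambda_L$ such that $\sum_l\lambda_lP(l/L)=P'(0)$ whenever $\deg P\le L$, and let
$$
\Phi(s)=\sum_{l=0}^L\lambda_lA^{(l/L)}(s).
$$
Average (A.5) at $s^{(l/L)}$ and combine with the coefficients $\lambda_l$. Since $\sum_l\lambda_l\,l/L=1$, we obtain
$$
\Lambda\operatorname{val}(s)\le\|\lambda\|_1\varepsilon+\|\Phi(s)\|_1\qquad\text{for every }s. \tag{A.8}
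$$
The linear terms of $\Phi$ are those of $A$. Its terms of degree $0$ and of degrees $2,\dots,L$ vanish. Its higher coefficients are those of $A$ multiplied by scalars of size at most $\|\lambda\|_1$. Steps 4–6, with $n\le D^2$, $N\le D$, and $\mu^{L+1}\le D^{-6}$, show that for uniform $s$,
$$
\mathbb E\|\Phi(s)\|_1\le\sqrt n\,N\mu^{L+1}+\|\lambda\|_1\sqrt{Nn\mu^{L+1}}\le C/D. \tag{A.9}
$$
Together, (A.8) and (A.9) prove the bound on $\mathbb E\operatorname{val}(s)$.

*Step 8: computation.* Estimate each $A^{(l/L)}(s)$ from $D^5$ independent simulations. All probabilities involved are rational and can be sampled with exponentially small error. For every $s$, the resulting $\hat\Phi$ satisfies
$$
\mathbb E\|\hat\Phi-\Phi\|_1\le C_1\sqrt{Nn/D^5}\le C_1/D.
$$
Output
$$
U=\Lambda^{-1}\big(\|\lambda\|_1\varepsilon+\|\hat\Phi\|_1+10C_1/D\big).
$$
Markov's inequality gives (a) from (A.8), and (b) from (A.9). $\square$

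PROOF OF THM. 5. *Upper bounds.* Extend $g$ to a periodic Lipschitz function. Its derivative is square integrable, so its Fourier coefficients are absolutely summable. Expanding
$$
e^{\mathrm i\omega\sum_j\theta_j}=\prod_j(\cos\omega\theta_j+\mathrm i\sin\omega\theta_j)
$$
gives $2^k$ products of $[-1,1]$-valued functions of single coordinates. Each such product lies in $\mathcal P$. Hence $\mathcal F\subseteq C\mathcal P\subseteq C\mathcal S$. Thms. 2 and 3 give both upper bounds, since the risk of simplex weights is also at most one.

*Preliminaries for the lower bounds.* A continuous function on an interval whose equally spaced $k$th differences all vanish is a polynomial of degree less than $k$. So there are fixed $t,h$ with $|t|+|h|\le1$ and $\Delta\neq0$. Let a method have risk $\varepsilon$. By Lemma 1, $\varepsilon\ge cn^{-1/2}$ and its truncation is $C\varepsilon$-unbiased.

If $n>D^2$, we are done, because $\rho(\kappa,n)\le D/n\le n^{-1/2}$ for $\kappa\le D$. Otherwise $\varepsilon\ge c/D$, so the term $1/D$ in Thm. 4 can be absorbed.

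*Lower bound in (a).* Let $D'\ge D/4$ be the size of the reduced table. Choose $N=\min\{D',\lceil nD^\alpha\rceil\}$ cells, spread as evenly as possible over the first factor. Let $N_a$ of them have first level $a$. Optimizing (4.1) over $z_1$ alone and applying Khintchine's inequality gives
$$
\mathbb E\operatorname{val}(s)\ge\frac1N\sum_a\sqrt{N_a/2}\ge c\min\{1,\sqrt{d_1/N}\}.
$$
Compare this with Thm. 4. If $N=\lceil nD^\alpha\rceil$, then $\varepsilon\ge c\min\{1,\sqrt{d_1/(nD^\alpha)}\}$. Otherwise $\varepsilon\ge c\sqrt{d_1D}/(nD^\alpha)$. In either case $\varepsilon\ge c\rho(d_1,nD^\alpha)$.

*Lower bound in (c).* By (a), it suffices to prove the bound with $\sqrt D$ in place of $\kappa_*$. We may assume $\alpha\le1$. Put $\alpha'=\alpha/4$, fix an integer $K_0>k/\alpha'$, and let $m=\lfloor D^{1/K_0}\rfloor$. Let $m_j$ be the number of levels of factor $j$ in the reduced table, and set
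$$
k_j=\lfloor\log m_j/\log m\rfloor,\qquad K=\sum_jk_j,\qquad D''=m^K.
$$
For large $D$ we have $D\ge D''\ge D/(4m^k)\ge D^{1-\alpha'}$, and $3\le K\le2K_0$.

Identify $[m]^{k_j}$ with a subset of the levels of factor $j$. A $K$-XOR instance then becomes an instance on the reduced table. Its value cannot decrease, since every XOR assignment defines a sign product there.

Take $N=\min\{D'',\lceil nD^{\alpha'}\rceil\}$. Apply Thm. 4 with exponent $\alpha'$, and accept when $U$ is at most a given threshold. This refutes at any strength that is at least $C\varepsilon\max\{1,nD^{\alpha'}/N\}$. The circuit has size polynomial in $m$, with the table, $n$, and a rational bound on $\varepsilon$ within a factor of two hardwired. Only finitely many arities $K$ occur. So Asn. 1 implies that for all large $D$,
$$
C\varepsilon\max\{1,nD^{\alpha'}/N\}\ge\min\big\{\delta_0,\ D^{-\alpha'}(\sqrt{D''}/N)^{1/2}\big\}.
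$$
If $N=\lceil nD^{\alpha'}\rceil$, this gives $\varepsilon\ge c\min\{1,(\sqrt D/(nD^{4\alpha'}))^{1/2}\}$. Otherwise $N=D''<nD^{\alpha'}$, and it gives $\varepsilon\ge cD^{3/4}/(nD^{3\alpha'})$. In either case $\varepsilon\ge c\rho(\sqrt D,nD^\alpha)$. $\square$

PROOF OF THM. 6. *Part (b).* Let $\Omega=\lceil n^{2/k}\rceil$ and $L=\lceil\log_2(\Omega\sqrt n)\rceil$. For $\ell\in\{0,\dots,L\}^k$, cut coordinate $j$ into $2^{\ell_j}$ equal intervals. Let $\mathcal S_\ell$ be the semidefinite class of the resulting table, regarded as a class on $[0,1]^k$. For integers $\omega\ge1$, define the Minkowski sums
$$
\mathcal H_\omega=\sum_\ell\Big(\prod_j\min\{1,\omega2^{-\ell_j}\}\Big)\mathcal S_\ell,\qquad
\mathcal G=\sum_{\omega=1}^\Omega\omega^{-\beta-1}\mathcal H_\omega.
$$
The class $\mathcal G$ contains $1$ and is bounded by $C\sum_\omega\omega^{-\beta-1}\log^k(2\omega)\le C$. Its imbalance is a weighted sum of $(L+1)^k$ semidefinite imbalances, each on a table of size polynomial in $n$. So $\mathrm{GOM}(\mathcal G)$ runs in polynomial time.

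We first check approximation. Let $\phi:[0,1]\to[-1,1]$ be $\omega$-Lipschitz. Its step approximation by left endpoints at resolution $2^{-L}$ has error at most $\omega2^{-L}$. This approximation telescopes as $\sum_{l=0}^L\phi_l$, where $\phi_l$ is constant on dyadic intervals of length $2^{-l}$ and $|\phi_l|\le2\min\{1,\omega2^{-l}\}$. A product of $k$ such functions, one for each coordinate, is therefore within $k\omega2^{-L}$ of $2^k\mathcal H_\omega$.

Multiply $g$ by a smooth cutoff that equals one on $[-k,k]$ and is supported in $(-2k,2k)$. Extend the result with period $4k$. Its only singularity is a truncated power of order $\beta$, so its $\omega$th Fourier coefficient is $O(|\omega|^{-\beta-1})$. Expand the exponentials into products as in the proof of Thm. 5. The factors at frequency $\omega$ are $|\omega|$-Lipschitz. Thus every $f\in\mathcal F$ is within
$$
\varepsilon_0=C(\Omega^{-\beta}+\Omega2^{-L})\le C(n^{-2\beta/k}+n^{-1/2})
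$$
of $C\mathcal G$.

Complexity is subadditive over Minkowski sums. By Thm. 3, with $|\ell|=\sum_j\ell_j$, the complexity of $\mathcal H_\omega$ is at most
$$
C\sum_\ell\Big(\prod_j\min\{1,\omega2^{-\ell_j}\}\Big)\Big(2^{|\ell|/4}+\sum_j2^{\ell_j/2}\Big)(1+|\ell|)
\le C(\omega^{k/4}+\omega^{1/2})\log^k(2\omega).
$$
Here we used $\sum_l\min\{1,\omega2^{-l}\}2^{bl}\le C\omega^b$ for $b\in\{1/4,1/2\}$. For $b=0$ the sum is at most $C\log(2\omega)$, and inserting a factor $l$ costs one more logarithm.

The complexity of $\mathcal G$ is therefore at most $C\sum_{\omega\le\Omega}\omega^{k/4-\beta-1}\log^k(2\omega)$. This is bounded if $\beta>k/4$, and is otherwise at most $Cn^{1/2-2\beta/k}\log^{k+1}n$. Apply Thm. 2.

*Part (a).* Repeat the construction with $\Omega=n$ and with the convex hull of the sign products in place of each $\mathcal S_\ell$. The term $2^{|\ell|/4}$ disappears. The complexity is at most $C\sum_\omega\omega^{-\beta-1/2}\log^k(2\omega)\le C$, and $\varepsilon_0\le Cn^{-1/2}$. Apply Thm. 2.

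*Part (c).* If $\beta\ge k/4$, Lemma 1 suffices, so let $\beta<k/4$. Put $d=\lceil n^{2/k+\alpha/\beta}\rceil$ and consider the table $\{1/d,\dots,1\}^k$, which has $D=d^k\ge n$ cells.

In Lemma 1 take $h=1/(2d)$ and $t=-(k-2)h/k$. The values $t+hz_j$ differ by at most $1/d$ at neighboring grid points, so they extend to components allowed by the model. Among the arguments of $g$ in $\Delta$, only the largest is positive, and it equals $2h$. Hence
$$
\Delta=c_g(2h)^\beta+O(h^k).
$$
For large $n$, a method with risk $\varepsilon$ thus yields a $Cd^\beta\varepsilon$-unbiased method for the table.

Let $m=\lfloor(d-1)/2\rfloor$. Then $m^{k/2}$ exceeds $n$ by a positive power of $n$. We can therefore fix $\alpha'>0$ so small that $N=\lceil nD^{\alpha'}\rceil\le m^{k/2-2\alpha'}$ for large $n$. The reduced table contains $[m]^k$. Thm. 4 gives a polynomial-size circuit that refutes random $k$-XOR with $N$ constraints at any strength of at least $C(d^\beta\varepsilon+1/D)$. By Asn. 1, this quantity exceeds $\min\{\delta_0,1\}$ for all large $n$. Hence $\varepsilon\ge cd^{-\beta}\ge cn^{-2\beta/k-\alpha}$. $\square$

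PROOF OF THM. 7. Let $\mathcal H$ be the convex symmetric class of indices $h=\sum_j\theta_j$, and write $f_0=g(h_0)$. Split the sample in half. Let $\hat h$ minimize over $\mathcal H$, to additive error $1/n$, the total over the first half of the loss
$$
(1-T_i)\{\Psi(h(X_i))-Y_ih(X_i)\},\qquad\Psi'=g.
$$
This is a finite-dimensional convex program. In the continuous model we extend the fitted components by linear interpolation between observed values and as constants beyond them. By overlap and $g'\ge c$, the population excess loss is at least $c\,\mathbb E_X(\hat h-h_0)^2$.

In the continuous model, the dyadic decomposition above shows that $\mathcal H$ has complexity $C\sum_l2^{-l}2^{l/2}\le C$. By symmetrization and contraction, the expected excess loss is at most $Cn^{-1/2}$.

In the categorical model it is at most $Cd_1/n$, by the following stability argument from [24]. Add one independent unit to the first half, and let $h^*$ minimize the total loss on the enlarged sample. For a control $i$, let $e$ be the vector, over all controls, of differences between the fit that omits $i$ and $h^*$. Strong convexity and approximate optimality give $c\|e\|_2^2\le|e_i|+1/n$. Also $e_i^2\le\pi_i\|e\|_2^2$, where the $\pi_i$ are the leverages of the additive design and sum to at most $kd_1$. Hence $|e_i|\le C(\pi_i+1/n)$. The loss is 1-Lipschitz, so the average leave-one-out loss exceeds the minimal average loss by at most $Cd_1/n$. Taking expectations proves the claim.

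Let $\hat f=g(\hat h)$. All sums and vector norms below refer to the second half. For $w_i\in[0,1/\eta]$, put $\xi_i=T_i-(1-T_i)w_i$. Choose $w$ to minimize, to additive error one, the convex function
$$
J(\xi)=\|\Pi\xi\|_2\ \ \text{(categorical)},\qquad
J(\xi)=\sup_{h\in\mathcal H}\sum_i\xi_ig'(\hat h(X_i))h(X_i)\ \ \text{(continuous)}.
$$
Here $\Pi$ projects onto the span of the vectors $(g'(\hat h(X_i))h(X_i))_i$ for $h\in\mathcal H$, which has dimension at most $kd_1$. The supremum in the second case is a linear program.

The feasible choice $w_i=p(X_i)/(1-p(X_i))$ makes the $\xi_i$ independent, centered, and bounded, given the covariates and the first half. Hence $\mathbb EJ^2\le Cd_1$ in the categorical model and $\mathbb EJ\le C\sqrt n$ in the continuous model. Taylor's theorem gives
$$
\Big|\sum_i\xi_i(f_0-\hat f)(X_i)\Big|\le C\|h_0-\hat h\|_2^2+
\begin{cases}CJ\,\|h_0-\hat h\|_2&\text{(categorical)},\\ 2J&\text{(continuous)}.\end{cases}
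$$
The expectation is at most $Cd_1$ and $C\sqrt n$, respectively.

Estimate the treated mean of $Y(0)$ by
$$
\hat\psi=\frac{\sum_iT_i\hat f(X_i)+\sum_i(1-T_i)w_i(Y_i-\hat f(X_i))}{\max\{1,\sum_iT_i\}},
$$
clipped to $[0,1]$. The numerator differs from $\sum_iT_if_0(X_i)$ by the term just bounded and by noise of mean absolute value at most $C\sqrt n$. The denominator is at least $cn$ except with exponentially small probability. Finally, the treated average of $f_0(X)$ in the second half and the treated average of $Y(0)$ in the whole sample are both within $Cn^{-1/2}$ of $\mathbb E[f_0(X)\mid T=1]$ in mean. The estimator $n_1^{-1}\sum_{i\in\mathcal T_1}Y_i-\hat\psi$ therefore has the stated risk. $\square$
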